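# Uniform estimation of divergences from importance weights, with application to adaptive particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negated entropy and the squared coefficient of variation of the weights of an auxiliary particle filter converge to the Kullback–Leibler divergence and the chi-square distance between its target and instrumental distributions. This is known for a fixed proposal kernel satisfying a moment condition. The convergence is not uniform in the proposal, and minimising these criteria can give an inconsistent filter. We construct corrected weights for which a finite-sample version of the result holds simultaneously for all proposals in a Vapnik–Chervonenkis class and all $f$-divergences with continuous $f$, without moment, compactness or smoothness assumptions. Minimising the corrected criterion gives a proposal as good as the best in the family, after an explicit total variation perturbation of the target. The order of this perturbation, logarithmic factor included, is minimax optimal among rules based on the weights. A time-uniform error bound for the adaptive filter follows.

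## 1. Introduction

The accuracy of a sequential Monte Carlo (SMC) algorithm depends heavily on its proposal kernel, and it is natural to let the importance weights decide which kernel to use. The usual criteria are their squared coefficient of variation $\mathrm{CV}^2$ (Kong et al., 1994) and their negated entropy $\mathcal E$. Cornebise, Moulines and Olsson (2008, Theorems 4.1 and 4.2), henceforth CMO, identified the limits of these criteria in the auxiliary particle filter (APF) as a chi-square distance (CSD) and a Kullback–Leibler divergence (KLD). They then proposed to minimise the criteria over a family of kernels. Their theorems are asymptotic and concern one fixed kernel, so they do not cover this minimisation. Three lines of later work bear on the question.

A first line imposes regularity. Del Moral et al. (2012) obtain exponential concentration of weight-based criteria for bounded potentials. Beskos et al. (2016) prove limit theorems for adaptive SMC under boundedness and smoothness conditions on the whole family. Such conditions exclude even Gaussian proposals with a free variance, some of which have infinite CSD.

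A second line develops algorithms for minimising divergences over structured families; see Cornebise et al. (2014), Akyildiz and Míguez (2021), and Kim et al. (2025).

A third line, the closest to ours, weakens the moment assumptions for a single proposal. Chatterjee and Diaconis (2018) relate the required sample size to the KLD and show that the empirical variance can be a misleading diagnostic. Block and Shetty (2026) determine the sample size needed to estimate a normalising constant under an $f$-divergence bound. Phan et al. (2026) prove that the expectation of $\mathcal E$ exceeds the KLD by less than $\log 2$ at every sample size.

We obtain two-sided, high-probability bounds over a whole family, whose members may have arbitrarily heavy-tailed weights. The only assumption on the family is that it has finite Vapnik–Chervonenkis (VC) dimension. Since $\mathcal E$ and $\mathrm{CV}^2$ admit no such bounds, we first correct the weights. The corrected statistic is at most the true divergence, and at least the divergence of a nearby target (Theorem 4.1). It estimates the KLD at an optimal rate without knowledge of the tails (Corollary 4.1). Under the assumptions of CMO on the initial sample, we deduce a uniform limit theorem that contains both of their theorems (Theorem 4.2). Section 5 gives an oracle inequality with leading constant one and a matching lower bound. Section 6 treats the filter over an infinite horizon.

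Several ingredients are borrowed. Truncation of weights goes back at least to Ionides (2008). Choosing a proposal by increasing an estimate of the normalising constant underlies importance weighted variational inference (Burda et al., 2016). Variance-penalised lower confidence bounds are used by Maurer and Pontil (2009) and, for importance weights, by Swaminathan and Joachims (2015). The extremal property of clipped likelihood ratios comes from approximate majorisation (Horodecki et al., 2018; Gour, 2026).

Our results are statistical. The numerical constants are large and have not been optimised, and we do not address the cost of searching the family.

## 2. Informal presentation of the results

### 2.1. Failure of the usual criteria

Let the target be uniform on $\{0,1\}$. For rational $\theta\in(0,1/4]$, propose the particles $\mathbf 1\{\zeta_i\le\theta\}$, where $\zeta_1,\dots,\zeta_n$ are independent, uniform on $[0,1]$, and shared by all $\theta$. Each proposal has bounded weights, and the true divergences are bounded away from zero.

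Nevertheless, $\mathcal E$ and $\mathrm{CV}^2$ vanish for every $\theta<\min_i\zeta_i$. They vanish only when all particles coincide. Hence, with probability $1-4^{-n}$, every minimiser puts all particles at $0$. Algorithm 5.1 of CMO is therefore inconsistent here, and the limit theorems announced in their Remark 5.2 need further assumptions.

### 2.2. Corrected weights

The weights of one proposal cannot reveal that part of the target has been missed. A family can reveal it, because all its weight functions have the same mean $Z$. In the example, the spurious minimisers have average weight close to $Z/2$, whereas $\theta=1/4$ has average weight close to $Z$.

We compute a lower confidence bound for $Z$ from each proposal and normalise all weights by the largest of these bounds. The shortfall of a proposal then estimates the target mass that it handles poorly. Finally, we clip its weights by an amount determined by this shortfall.

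### 2.3. Risk minimisation

A region that is never visited can carry little target mass and yet make the divergence arbitrarily large (compare Bahadur and Savage, 1956). Guarantees must therefore allow a small perturbation of the target. Suppose that the family has dimension $d$, that its best member has divergence $K>0$, and that $\alpha\asymp d\log(en/d)/n$ is small. We show that the necessary and sufficient perturbation has order $\sqrt{K\alpha}$ for the CSD and $K/\log(1/\alpha)$ for the KLD. It enters the error of the filter additively.

## 3. Notations and definitions

Let $\nu$ be a probability measure on $\Xi$ and $L$ a finite kernel from $\Xi$ to $\tilde\Xi$ with $\nu L(\tilde\Xi)>0$. We are given a weighted sample $\{(\xi_{N,i},\omega_{N,i})\}_i$ with normalised empirical measure $\nu_N$, and an adjustment multiplier function $\Psi>0$.

Let $\{R_\theta\}_{\theta\in\Theta}$ be Markov kernels with $L(\xi,\cdot)\ll R_\theta(\xi,\cdot)$. To avoid measurability questions we take $\Theta$ countable, for instance the rational points of a parameter space. We simulate from $R_\theta(\xi,\cdot)$ as $F_\theta(\xi,\zeta)$, where $\zeta\sim\lambda$. With finite, jointly measurable versions of the derivatives, set
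$$
\Phi_\theta(\xi,\tilde\xi)=\frac1{\Psi(\xi)}\frac{\mathrm dL(\xi,\cdot)}{\mathrm dR_\theta(\xi,\cdot)}(\tilde\xi),\qquad w_\theta(\xi,\zeta)=\Phi_\theta(\xi,F_\theta(\xi,\zeta)).
$$
The auxiliary target and instrumental distributions, and their limits, are
$$
\begin{aligned}
\mu_N^{\rm aux}(i,\mathrm d\tilde\xi)&\propto\omega_{N,i}L(\xi_{N,i},\mathrm d\tilde\xi),&
\pi_{N,\theta}^{\rm aux}(i,\mathrm d\tilde\xi)&\propto\omega_{N,i}\Psi(\xi_{N,i})R_\theta(\xi_{N,i},\mathrm d\tilde\xi),\\
\mu^*(\mathrm d\xi,\mathrm d\tilde\xi)&\propto\nu(\mathrm d\xi)L(\xi,\mathrm d\tilde\xi),&
\pi^*_\theta(\mathrm d\xi,\mathrm d\tilde\xi)&\propto\nu(\mathrm d\xi)\Psi(\xi)R_\theta(\xi,\mathrm d\tilde\xi).
\end{aligned}
$$

Let $P$ be the probability measure proportional to $\nu_N(\mathrm d\xi)\Psi(\xi)\lambda(\mathrm d\zeta)$. Then $Z=Pw_\theta=\nu_NL(\tilde\Xi)/\nu_N(\Psi)$ does not depend on $\theta$. Finite-sample statements are conditional on an initial sample with $Z>0$. The law of $W_\theta=w_\theta/Z$ under $P$ is that of $\mathrm d\mu_N^{\rm aux}/\mathrm d\pi^{\rm aux}_{N,\theta}$ under $\pi^{\rm aux}_{N,\theta}$. Replacing $\nu_N$ by $\nu$ defines $P^*$, $Z^*$ and $W^*_\theta$.

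A *pilot sample* consists of $n$ independent draws $U_1,\dots,U_n$ from $P$. Its empirical measure is $P_n$.

**Divergences.** Let $\mathcal F$ be the set of continuous convex functions $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. Write $d_f(\mu\|\pi)=\int f(\mathrm d\mu/\mathrm d\pi)\,\mathrm d\pi$. The *smoothed divergence* is the following infimum over probability measures:
$$
d_f^\eta(\mu\|\pi)=\inf\Big\{d_f(\mu'\|\pi):\ \mu'\ll\pi,\ \sup_A|\mu'(A)-\mu(A)|\le\eta\Big\}.
$$
We write $D_f(\theta)$ and $D_f^\eta(\theta)$ for the pair $(\mu_N^{\rm aux},\pi_{N,\theta}^{\rm aux})$, and $D_f^*(\theta)$ and $D_f^{*,\eta}(\theta)$ for $(\mu^*,\pi_\theta^*)$. A subscript $p\in[1,2]$ refers to
$$
f_1(x)=x\log x-x+1,\qquad f_p(x)=\frac{x^p-1-p(x-1)}{p-1}\quad(p>1).
$$
Thus $D_1$ is the KLD and $D_2$ the CSD. The usual criteria $\mathcal E$ and $\mathrm{CV}^2$ are the cases $p=1,2$ of
$$
\mathcal E_p(\theta)=P_nf_p(w_\theta/P_nw_\theta).
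$$
With $f_p^{-1}$ the inverse of $f_p$ on $[1,\infty)$, put
$$
r_p(K,\alpha)=\alpha f_p^{-1}(K/\alpha).
$$
Then $r_2(K,\alpha)=\alpha+\sqrt{K\alpha}$. For fixed $K>0$ and $\alpha\to0$, we have $r_1\sim K/\log(1/\alpha)$, and $r_p\asymp\alpha^{1-1/p}$ for $p>1$.

**Definition 3.1.** Let $Y\ge0$ be integrable and let $\eta\ge0$ satisfy $\mathbb EY+\eta\ge1$. If $\mathbb E(1-Y)_+\le\eta$, set $Y^{[\eta]}=1$. Otherwise set $Y^{[\eta]}=(Y\vee a)\wedge b$, where $a\in[0,1)$ solves $\mathbb E(a-Y)_+=\eta$ and $b\in(a,\infty]$ makes the mean equal to one.

The levels exist by continuity, since $\mathbb E(Y\vee a)=\mathbb EY+\eta\ge1$. In both cases
$$
\mathbb EY^{[\eta]}=1,\qquad \mathbb E(Y^{[\eta]}-Y)_+\le\eta. \tag{3.1}
$$

**Corrected weights.** Fix $\alpha>0$. For $t>0$ let
$$
m_\theta(t)=P_n(w_\theta\wedge t),\qquad q_\theta(t)=\tfrac15\Big\{\sqrt{\alpha\operatorname{Var}_{P_n}(w_\theta\wedge t)}+\alpha t\Big\},
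$$
and define
$$
\hat Z=\sup_{\theta,t}\{m_\theta(t)-q_\theta(t)\},\qquad
\check Z_\theta=\sup_t\{m_\theta(t)-2q_\theta(t)\},\qquad
\hat\varepsilon_\theta=1-\check Z_\theta/\hat Z .
$$
The *corrected weights* are
$$
v_\theta=(w_\theta/\hat Z)^{[\hat\varepsilon_\theta]},
$$
where the clipping is done under $P_n$. They are well defined because $0\le\check Z_\theta\le\hat Z\wedge P_nw_\theta$. If $\hat Z\in\{0,\infty\}$, we set $\hat\varepsilon_\theta=1$ and $v_\theta=1$. The *corrected criterion* is
$$
\hat D_p(\theta)=\max\Big\{P_nf_p(v_\theta),\ \alpha f_p\Big(1\vee\frac{\hat\varepsilon_\theta}{3\alpha}\Big)\Big\}. \tag{3.2}
$$
For each $\theta$, the suprema over $t$ and the clipping levels are found in $O(n\log n)$ operations by sorting the weights.

## 4. Theoretical results

We use the following assumptions. The first two hold under those of CMO.

**(A1)** $\nu_N(h)\to\nu(h)$ in probability for all $h\in\mathsf C$. Here $\mathsf C\subset\mathsf L^1(\nu)$ is a linear space that contains the constants and every measurable $h$ with $|h|\le|g|$ for some $g\in\mathsf C$.

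**(A2)** $\Psi$ and $L(\cdot,\tilde\Xi)$ belong to $\mathsf C$.

**(A3)** The sets $\{(u,s):s<c\,w_\theta(u)\}$, with $\theta\in\Theta$ and $c>0$, form a class of VC dimension at most $d$, where $1\le d\le n$.

A finite family satisfies (A3) with $d=O(\log(2|\Theta|))$, since it induces at most $(k+1)|\Theta|$ subsets of $k$ points. A non-compact parametric example is given in Section 6. For $\delta\in(0,1)$ we take
$$
\alpha=\frac{1600\,\{21d\log(en/d)+\log(1/\delta)\}}{n}.
$$
The accuracy attainable for a given proposal is described by
$$
\varepsilon_\theta=\inf_{t>0}\Big\{P(W_\theta-t)_++\sqrt{\alpha\operatorname{Var}_P(W_\theta\wedge t)}+\alpha t\Big\}.
$$
For any fixed law of $W_\theta$, this tends to zero with $\alpha$. By Lemma A.3 below,
$$
\varepsilon_\theta\le3r_p(D_p(\theta),\alpha)\qquad\text{for all }p\in[1,2]. \tag{4.1}
$$

**Theorem 4.1.** *Assume (A3). With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$.*

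*(i) We have $\hat\varepsilon_\theta\le\varepsilon_\theta$. With $\eta_\theta=2\min\{\varepsilon_\theta,\ \hat\varepsilon_\theta+\inf_{\theta'}\varepsilon_{\theta'}\}$,*
$$
D_f^{\eta_\theta}(\theta)\ \le\ \frac1n\sum_{i=1}^nf(v_\theta(U_i))\ \le\ D_f(\theta)\qquad\text{for all }f\in\mathcal F .
$$

*(ii) For all $p\in[1,2]$ we have $\hat D_p(\theta)\le D_p(\theta)$. For all finite $K\ge\max\{\hat D_p(\theta),\inf_{\theta'}D_p(\theta')\}$,*
$$
D_p^{12r_p(K,\alpha)}(\theta)\le\hat D_p(\theta).
$$

The divergences may be infinite, and the same corrected weights serve for every $f$. A moment of a particular proposal turns the theorem into an ordinary error bound for that proposal, however badly the others behave.

**Corollary 4.1.** *Let $\alpha\le1$. On the event of Theorem 4.1, for all $\theta$, $p\in(1,2]$ and $M<\infty$ such that $PW_\theta^p\le M$,*
$$
0\le d_{\rm KL}(\mu_N^{\rm aux}\|\pi_{N,\theta}^{\rm aux})-\hat D_1(\theta)\le M^{1/p}\alpha^{1-1/p}\Big\{\frac{12}p\log\frac M\alpha+\frac p{p-1}\Big\}.
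$$

**Remark 4.1.** The estimator uses neither $p$ nor $M$. For fixed $d$ and $\delta\le1/n$, its rate $\alpha^{1-1/p}\log(1/\alpha)$ as $\alpha\to0$ is optimal even for one proposal. To see this, let $a=\log(1/\delta)/(2n)\le1/2$ and $t=a^{-1/p}$. Compare $w\equiv1$ with a weight equal to $t$ with probability $a$ and to $1$ otherwise. The second model has $PW^p\le2$ and KLD at least $at(\frac12\log t-1)$. It produces only ones with probability $(1-a)^n>\delta$. Any function of the weights therefore errs by at least half this KLD, with probability greater than $\delta$, in one of the two models.

We now pass to the limiting distributions. Fix $p\in[1,2]$. Call $\Theta_0\subset\Theta$ *dominated* if, with $\bar w=\sup_{\theta\in\Theta_0}w_\theta$, the function $\xi\mapsto\Psi(\xi)\int f_p(\bar w(\xi,\zeta))\,\lambda(\mathrm d\zeta)$ belongs to $\mathsf C$.

**Theorem 4.2.** *Assume (A1)–(A3). Let $n\to\infty$ as $N\to\infty$, and take $\delta=1/n$.*

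*(i) For all $\eta>0$ and $K<\infty$, with probability tending to one,*
$$
K\wedge D_p^{*,\eta}(\theta)\le\hat D_p(\theta)\le D_p(\theta)\qquad\text{for all }\theta\in\Theta.
$$
*In particular, $\hat D_p(\theta)$ and $D_p(\theta)$ tend to infinity in probability when $D_p^*(\theta)=\infty$.*

*(ii) On every dominated set, each of $D_p$, $\mathcal E_p$ and $\hat D_p$ converges uniformly to $D_p^*$, in probability.*

For a singleton $\{\theta\}$, the function in the definition of domination is at most $L(\cdot,|\log\Phi_\theta|)+\Psi$ when $p=1$, and at most $L(\cdot,\Phi_\theta)+\Psi$ when $p=2$. Theorems 4.1 and 4.2 of CMO are thus the singleton case of (ii). No uniform law of large numbers is assumed for the initial sample. Section 2.1 shows that (i) fails with $\mathcal E_p$ in place of $\hat D_p$.

## 5. Adaptive importance sampling

### 5.1. APF adaptation by minimisation of the corrected criterion

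**Algorithm 5.1** (corrected adaptive APF).

1. Draw a pilot sample of $n$ ancestors and noise variables from $P$.
2. Choose $\hat\theta$ with $\hat D_p(\hat\theta)\le\inf_\theta\hat D_p(\theta)+\alpha$.
3. Draw $N$ new independent pairs $(I_i,\tilde\xi_i)$ from $\pi^{\rm aux}_{N,\hat\theta}$.
4. Give $\tilde\xi_i$ the weight $\Phi_{\hat\theta}(\xi_{N,I_i},\tilde\xi_i)$. If all weights vanish, use equal weights.

**Theorem 5.1.** *(i) Assume (A3) and let $K=\inf_\theta D_p(\theta)+\alpha$ be finite. With probability at least $1-\delta$,*
$$
D_p^{12r_p(K,\alpha)}(\hat\theta)\le K .
$$
*For an exact minimiser, the same holds with $K=\inf_\theta D_p(\theta)$.*

*(ii) In the setting of Theorem 4.2, let $K^*$ be the infimum of $D_p^*(\theta)$ over dominated singletons. For every $\eta>0$,*
$$
\mathbb P\{D_p^{*,\eta}(\hat\theta)\le K^*+\eta\}\to1 .
$$

Only one unknown member of the family needs to have finite divergence. When $\mathsf C=\mathsf L^1(\nu)$, domination of a singleton is just finiteness of its limiting divergence.

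### 5.2. Optimality

A *weight-based rule* is a possibly randomised map from the array $\{w_\theta(U_i)\}_{\theta\in\Theta,\,i\le n}$ to $\Theta$. This includes the minimisation of $\mathcal E$, of $\mathrm{CV}^2$, and of $\hat D_p$.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $p\in[1,2]$, $n\ge d\ge3$, $\alpha_0=d\log(en/d)/n$, $K\ge\alpha_0$ and $K'<\infty$. There is a finite set $\Theta$ such that, for every weight-based rule $\hat\theta$, some model satisfying (A3) and $\min_\theta D_p(\theta)\le K$ has*
$$
\mathbb P\{D_p^\eta(\hat\theta)>K'\}\ge\tfrac12,\qquad\text{where }\eta=c\min\{1,r_p(K,\alpha_0)\}.
$$

For fixed $\delta$ we have $\alpha\asymp\alpha_0$, and $r_p(K,C\alpha)\le Cr_p(K,\alpha)$ for $C\ge1$. The perturbation in Theorem 5.1(i), and hence that in Theorem 4.1(ii), is therefore optimal up to a constant factor, jointly in $n$, $d$, $K$ and $p$. With a sufficiently small multiple of it, no finite bound on the divergence holds. The theorem does not cover procedures that use information beyond the weights.

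## 6. Application to state space models

Consider first the model studied by CMO,
$$
X_{k+1}=m(X_k)+\sigma_w(X_k)W_{k+1},\qquad Y_k=X_k+\sigma_vV_k,
$$
with standard Gaussian noises. Take arbitrary features $\varphi_0>0,\varphi_1,\dots,\varphi_J$ and the proposals
$$
F_\theta(x,\zeta)=\sum_{j=1}^J\theta_j\varphi_j(x)+\theta_0\varphi_0(x)\zeta,\qquad\theta_0>0,\quad\zeta\sim\mathcal N(0,1).
$$
For fixed $(x,\zeta,s)$ with $s>0$, the condition $\log s<\log(cw_\theta(x,\zeta))$ is one quadratic inequality in the $J+2$ variables $\theta_0,\dots,\theta_J,\log(c\theta_0)$. Classes defined by one quadratic inequality in $k$ parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). So (A3) holds with $d=O(J+1)$, and Sections 4 and 5 apply without any bound on the parameters.

To iterate the algorithm, let $\nu_{k+1}\propto\nu_kL_k$ for $k\ge0$. In filtering, $L_k$ is the prior kernel multiplied by the likelihood of the next observation. For a time-uniform bound we add a mixing condition, which the Gaussian model above does not satisfy in general.

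**(A4)** There are $B<\infty$ and finite nonzero measures $\varrho_k$ with $\varrho_k\le L_k(\xi,\cdot)\le B\varrho_k$ for all $k$ and $\xi$. At every step, (A3) holds with the same $d$, and $\inf_\theta D_p(\theta)\le K_0<\infty$ whatever the current weighted sample.

For $p=2$ and $\Psi\equiv1$, the last condition holds with $K_0=B(1+\chi)$ if, at each step, one kernel in the family satisfies $d_{\chi^2}(L_k(\xi,\cdot)/L_k(\xi,1)\,\|\,R_\theta(\xi,\cdot))\le\chi$ for all $\xi$.

**Theorem 6.1.** *Assume (A4) and put $K=K_0+\alpha$. Start from $N$ independent draws from $\nu_0$ and apply Algorithm 5.1 at each step. The resulting measures $\nu_k^N$ satisfy, for all $k$ and all measurable $h$ with values in $[0,1]$,*
$$
\mathbb E|\nu_k^N(h)-\nu_k(h)|\le B^2\big\{2N^{-1/2}+6r_p(K,1/N)+96r_p(K,\alpha)+\delta\big\}.
$$

For $p=2$ and $\delta=1/N$, a pilot size of order $dN\log N$ gives the error $O(B^2\sqrt{(1+K_0)/N})$. This is the order of the usual bound for a filter that is given the best kernel in advance.

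## Appendix A. Proofs

### A.1. Proof of Theorem 4.1 and Corollary 4.1

We need three lemmata. The first is a uniform empirical Bernstein inequality in the spirit of Maurer and Pontil (2009). Let $\sigma_\theta(t)$ and $\hat\sigma_\theta(t)$ be the standard deviations of $w_\theta\wedge t$ under $P$ and $P_n$.

**Lemma A.1.** *Assume (A3). There is an event $\mathcal A$ of probability at least $1-\delta$ on which, for all $\theta$ and $t>0$,*
$$
|m_\theta(t)-P(w_\theta\wedge t)|\le\tfrac15\big\{\sqrt\alpha\,(\sigma_\theta(t)\wedge\hat\sigma_\theta(t))+\alpha t\big\},\qquad
\hat\sigma_\theta(t)\le2\sigma_\theta(t)+\sqrt\alpha\,t .
$$

*Proof.* Put $\beta=\alpha/1600$ and $\rho=d/n$. Define
$$
\mathcal G=\{(cw_\theta)\wedge1:\theta\in\Theta,\ c>0\},\qquad
\mathcal H=\{ag,\ (g-a)^2:g\in\mathcal G,\ a\in[0,1]\}.
$$
By Haussler (1995), a $[0,1]$-valued class whose subgraphs have VC dimension at most $d$ has a $\rho$-net of size at most $e(d+1)(2e/\rho)^d$ in $\mathsf L^1(Q)$, for every probability measure $Q$. This applies to $\mathcal G$. Discretising $a$ as well gives a $4\rho$-net of $\mathcal H$ of size at most
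$$
\mathcal N=2\rho^{-1}e(d+1)(2e/\rho)^d.
$$

Let $U_1',\dots,U_n'$ be an independent copy of the pilot sample. With $\psi(x)=x-x^2/2$, set
$$
S=\sup_{h\in\mathcal H,\,\pm}\ \sum_{i=1}^n\psi\big(\pm\{h(U_i)-h(U_i')\}\big).
$$
Multiplying the differences by independent random signs does not change the law of $S$. Condition on the $2n$ points and use a net for their empirical measure. Since $\psi$ is 2-Lipschitz on $[-1,1]$, passing to the net costs at most $2\cdot2n\cdot4\rho=16d$. The average of $e^{\psi(x)}$ and $e^{\psi(-x)}$ is $e^{-x^2/2}\cosh x\le1$. Hence
$$
\mathbb Ee^S\le2\mathcal Ne^{16d}\le\exp\{21d\log(en/d)\}.
$$
Apply Jensen's inequality to the second sample, and then Markov's inequality. With probability at least $1-\delta$,
$$
|P_nh-Ph|\le\frac12\iint\{h(u)-h(u')\}^2P_n(\mathrm du)P(\mathrm du')+\beta\qquad\text{for all }h\in\mathcal H. \tag{A.1}
$$

Fix $g\in\mathcal G$. Let $\sigma$ and $\hat\sigma$ be its two standard deviations, $s=\sigma\wedge\hat\sigma$, and $x=|P_ng-Pg|$. The double integral in (A.1) is at most $P_nh+Ph$. Taking $h=(g-a)^2$ with $a=Pg$ and with $a=P_ng$ therefore gives
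$$
\hat\sigma^2\le3\sigma^2+2\beta,\qquad\sigma^2\le3\hat\sigma^2+2\beta .
$$
For $h=ag$, the double integral equals $a^2(\sigma^2+\hat\sigma^2+x^2)$. Since $a^2x^2\le ax$, for $0<a\le1$ we get
$$
x\le a(4s^2+2\beta)+2\beta/a\le4as^2+4\beta/a.
$$
The choice $a=\sqrt\beta/(s+\sqrt\beta)$ yields $x\le8\sqrt\beta\,s+4\beta$. Taking $g=(w_\theta\wedge t)/t$ proves both claims. ∎

The second lemma is a form of the extremal property of clipping mentioned in the introduction. It allows $Y$ to be unnormalised.

**Lemma A.2.** *Let $Y,V\ge0$ be integrable, possibly on different spaces, with $\mathbb EV=1$, and let $\eta\ge0$. Suppose that*
$$
\mathbb E(Y\wedge s)\ge\mathbb E(V\wedge s)-\eta\qquad\text{for all }s>0.
$$
*Then $\mathbb Ef(Y^{[\eta]})\le\mathbb Ef(V)$ for all $f\in\mathcal F$. If $Y$ has the law of $\mathrm d\mu/\mathrm d\pi$ under $\pi$, then $d_f^\eta(\mu\|\pi)\le\mathbb Ef(V)$.*

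*Proof.* Letting $s\to\infty$ shows that $Y^{[\eta]}$ is defined. If it equals $1$, the first claim is trivial. Otherwise, $\mathbb E(Y^{[\eta]}\wedge s)$ equals $s$ for $s\le a$, equals $\mathbb E(Y\wedge s)+\eta$ for $a\le s\le b$, and equals $1$ for $s\ge b$. In each case it is at least $\mathbb E(V\wedge s)$.

Both variables have mean one. The first claim therefore holds for $f(x)=(s-x)_+$ with $s\le1$, and for $f(x)=(x-s)_+$ with $s\ge1$. Every $f\in\mathcal F$ is an integral of such functions against a nonnegative measure, so it holds for all $f$.

For the second claim, take $\mu'$ with density $(\mathrm d\mu/\mathrm d\pi)^{[\eta]}$ and use (3.1). ∎

Bounds of the next kind also appear in Block and Shetty (2026).

**Lemma A.3.** *Let $V\ge0$ satisfy $\mathbb Ef_p(V)\le K<\infty$. For $a>0$ and $b=f_p^{-1}(K/a)$,*
$$
\mathbb E(V-b)_+\le ab,\qquad\mathbb E(V\wedge b-1)^2\le ab^2 .
$$

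*Proof.* If $K=0$ then $V=1$, so assume $b>1$. Convexity gives
$$
(x-b)_+\le(b-1)f_p(x)/f_p(b). \tag{A.2}
$$
Since $f_p''(x)=px^{p-2}$ is nonincreasing, so is
$$
\frac{f_p(x)}{(x-1)^2}=\int_0^1(1-y)f_p''(1+y(x-1))\,\mathrm dy.
$$
Thus $(x\wedge b-1)^2\le(b-1)^2f_p(x)/f_p(b)$. Take expectations and use $f_p(b)=K/a$. ∎

Taking $a=\alpha$ and $t=b$ in the definition of $\varepsilon_\theta$ proves (4.1).

*Proof of Theorem 4.1.* Work on $\mathcal A$. The statement is unchanged if all weights are multiplied by a common constant, so assume $Z=1$.

*Step 1: the normalising constant.* Lemma A.1 gives $m_\theta(t)-q_\theta(t)\le P(w_\theta\wedge t)\le1$ and
$$
m_\theta(t)-2q_\theta(t)\ge P(w_\theta\wedge t)-\sqrt\alpha\,\sigma_\theta(t)-\alpha t .
$$
Therefore $1-\varepsilon_\theta\le\check Z_\theta\le\hat Z\le1$ for all $\theta$. If $\hat Z=0$, then every $\varepsilon_\theta\ge1$, and both (i) and (A.4) below are trivial. Otherwise $\hat\varepsilon_\theta\le1-\check Z_\theta\le\varepsilon_\theta$ and $1-\hat Z\le\inf_{\theta'}\varepsilon_{\theta'}$. It follows that
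$$
1-\check Z_\theta=(1-\hat Z)+\hat Z\hat\varepsilon_\theta\le\eta_\theta/2 . \tag{A.3}
$$

Fix $\theta$ and drop it from the notation. Put $Y=w/\hat Z$ and $\Delta_t=\hat Z-m(t)+2q(t)$. By the definitions of $\hat Z$ and $\hat\varepsilon$,
$$
\Delta_t\ge q(t),\qquad\inf_t\Delta_t=\hat Z\hat\varepsilon.
$$
The function $q$ is nondecreasing, since $w\wedge t'$ is a 1-Lipschitz function of $w\wedge t$ for $t'\le t$. Hence $|m(t')-P(w\wedge t')|\le q(t)$ for all $t'\le t$.

*Step 2: the upper bound.* Fix $s,t>0$. If $s\hat Z\le t$, then, since $Y\ge w$,
$$
P_n(Y\wedge s)=m(s\hat Z)/\hat Z\ge P(Y\wedge s)-q(t)/\hat Z\ge P(w\wedge s)-\Delta_t/\hat Z .
$$
If $s\hat Z>t$, then $P_n(Y\wedge s)\ge m(t)/\hat Z\ge1-\Delta_t/\hat Z$, which implies the same bound. Optimising over $t$ gives
$$
P_n(Y\wedge s)\ge P(w\wedge s)-\hat\varepsilon.
$$
By Lemma A.2, $P_nf(v)\le Pf(w)=D_f$.

*Step 3: the lower bound.* By (3.1), $P_n(v\wedge s)\le P_n(Y\wedge s)+\hat\varepsilon$. If $s\hat Z\le t$, then
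$$
P(w\wedge s)\ge P(w\wedge s\hat Z)\ge\hat ZP_n(Y\wedge s)-q(t)\ge\hat ZP_n(v\wedge s)-\hat Z\hat\varepsilon-\Delta_t .
$$
If $s\hat Z>t$, then $P(w\wedge s)\ge m(t)-q(t)\ge\hat Z-\Delta_t$. This implies the same bound, because $P_n(v\wedge s)\le1$. Optimising over $t$ and using (A.3), we obtain for all $s>0$
$$
P(W_\theta\wedge s)\ge P_n(v_\theta\wedge s)-(1-\hat Z)-2\hat Z\hat\varepsilon_\theta\ge P_n(v_\theta\wedge s)-\eta_\theta . \tag{A.4}
$$
Lemma A.2 completes the proof of (i).

*Step 4: the criterion.* The second entry in (3.2) is at most $K$ if and only if $\hat\varepsilon_\theta\le3r_p(K,\alpha)$. Part (i) and (4.1) thus give $\hat D_p\le D_p$. For $K$ as in (ii), both $\hat\varepsilon_\theta$ and $\inf_{\theta'}\varepsilon_{\theta'}$ are at most $3r_p(K,\alpha)$. So $\eta_\theta\le12r_p(K,\alpha)$, and (ii) follows from (i). ∎

*Proof of Corollary 4.1.* We first record a general bound. For $t\ge1$, let $f_{p,t}$ agree with $f_p$ on $[1/t,t]$ and follow its tangents outside this interval. Then $0\le f_{p,t}\uparrow f_p$ as $t\to\infty$, and $f_p-f_{p,t}\le t^{-p}$ on $[0,t]$. Moreover, $f_{p,t}$ is Lipschitz with constant $\ell_{p,t}=\max_{[1/t,t]}|f_p'|$. Consequently
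$$
d_{f_p}^\eta(\mu\|\pi)\ge d_{f_{p,t}}(\mu\|\pi)-2\eta\,\ell_{p,t}. \tag{A.5}
$$

Now let $t=(M/\alpha)^{1/p}$, which is at least one because $M\ge1$. The moment bound gives $P(W_\theta-t)_+\le\alpha t$ and $P(W_\theta\wedge t)^2\le\alpha t^2$. Hence $\eta_\theta\le6\alpha t$.

We have $\ell_{1,t}=\log t$. For $x\le t$, $f_1(x)-f_{1,t}(x)\le1/t\le\alpha t$. For $x>t$,
$$
f_1(x)-f_{1,t}(x)\le x\log(x/t)\le x^pt^{1-p}/(p-1).
$$
Theorem 4.1 and (A.5) for $f_1$ give
$$
0\le D_1(\theta)-\hat D_1(\theta)\le\alpha t\Big\{12\log t+1+\frac1{p-1}\Big\}.\qquad∎
$$

### A.2. Proof of Theorem 4.2

All limits are in probability, and $Q$ denotes either $P$ or $P_n$.

Suppose that $h\ge0$ and $\Psi\int h(\cdot,\zeta)\lambda(\mathrm d\zeta)\in\mathsf C$, as is the case for bounded $h$. Then
$$
Qh\to P^*h. \tag{A.6}
$$
For $P$ this follows from (A1) and (A2). For $P_n$, apply Chebyshev's inequality conditionally to $h\wedge M$. The remainder has conditional mean $P(h-M)_+$, whose limit $P^*(h-M)_+$ is small for large $M$. In particular, (A.6) gives $Z\to Z^*>0$.

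We use the following theorem of Adams and Nobel (2012). Consider a countable, uniformly bounded class of measurable functions whose subgraphs have finite VC dimension. For every probability measure and every $\rho>0$, it is covered by finitely many brackets of $\mathsf L^1$ size at most $\rho$.

Apply this to $\{w_\theta\wedge S\}$ and $P^*$, with brackets taking values in $[0,S]$. If $l\le w_\theta\wedge S\le u$ and $\phi$ is 1-Lipschitz, then
$$
|(Q-P^*)\phi(w_\theta\wedge S)|\le|(Q-P^*)\phi(l)|+(Q+P^*)(u-l).
$$
By (A.6), and since $\rho$ is arbitrary,
$$
\sup_\theta|(Q-P^*)\phi(w_\theta\wedge S)|\to0 . \tag{A.7}
$$
Uniform approximation extends this to every continuous $\phi$ on $[0,S]$.

*Part (i).* Choose $S>1$ with $K(S-1)/f_p(S)\le\eta/3$. The quantity $(w/z)\wedge s$ is 1-Lipschitz in $s$ and $s$-Lipschitz in $\log z$. So (A.7), a finite grid in $s$, and $Z\to Z^*$ give
$$
\sup_\theta\sup_{s\le S}|P(W_\theta\wedge s)-P^*(W_\theta^*\wedge s)|\to0 .
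$$
For fixed $\theta_0$ and $t$,
$$
\varepsilon_{\theta_0}\le1-P(W_{\theta_0}\wedge t)+(\sqrt\alpha+\alpha)t\to P^*(W^*_{\theta_0}-t)_+.
$$
Letting $t\to\infty$ shows that $\inf_\theta\varepsilon_\theta\to0$. Also, $\hat D_p(\theta)\le K$ implies $\hat\varepsilon_\theta\le3r_p(K,\alpha)$, which tends to zero. Thus, with probability tending to one, $\eta_\theta\le\eta/3$ for every such $\theta$. By (A.4) and (A.2), these $\theta$ then satisfy, for all $s>0$,
$$
P^*(W_\theta^*\wedge s)\ge P(W_\theta\wedge s\wedge S)-\frac\eta3\ge P_n(v_\theta\wedge s\wedge S)-\frac{2\eta}3\ge P_n(v_\theta\wedge s)-\eta .
$$
Lemma A.2 gives $D_p^{*,\eta}(\theta)\le\hat D_p(\theta)$. For the remaining $\theta$ the lower bound is trivial. The upper bound is Theorem 4.1(ii). Finally, (A.5) shows that $D_p^{*,\eta}\uparrow D_p^*$ as $\eta\downarrow0$, which proves the claim about infinite limits.

*Part (ii).* Let $H=1+f_p(\bar w)$. By the growth of $f_p$, there is a constant $C$ such that
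$$
w_\theta+f_p(cw_\theta)\le CH\qquad(\theta\in\Theta_0,\ 0\le c\le2/Z^*),
$$
and the same holds with $w_\theta\wedge S$ in place of $w_\theta$. By (A.6), $Q(H\mathbf 1\{\bar w>S\})$ has a limit that vanishes as $S\to\infty$. Together with (A.7), this gives, uniformly on $\Theta_0$,
$$
Qw_\theta\to Z^*,\qquad Qf_p(w_\theta/Z^*)\to D_p^*(\theta).
$$
The convex functions $c\mapsto Qf_p(cw_\theta)$ lie between $0$ and $C\,QH$ on $[0,2/Z^*]$. Near $1/Z^*$ they therefore have a common Lipschitz constant that is bounded in probability. We may thus replace $Z^*$ by $Qw_\theta$. This proves the claim for $D_p$, with $Q=P$, and for $\mathcal E_p$, with $Q=P_n$.

By (A.5), for $\theta\in\Theta_0$,
$$
D_p^*(\theta)-D_p^{*,\eta}(\theta)\le t^{-p}+CP^*(H\mathbf 1\{\bar w>tZ^*\})+2\eta\,\ell_{p,t}.
$$
This is uniformly small if we take $t$ large and then $\eta$ small. Part (i) with $K=\sup_{\Theta_0}D_p^*$ now proves the claim for $\hat D_p$. ∎

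### A.3. Proof of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* On $\mathcal A$ we have $\hat D_p\le D_p$, so $\hat D_p(\hat\theta)\le K$. Theorem 4.1(ii) gives (i).

For (ii), assume $K^*<\infty$ and choose a dominated singleton $\{\theta\}$ with $D_p^*(\theta)<K^*+\eta/2$. By Theorem 4.2(ii), with probability tending to one,
$$
\hat D_p(\hat\theta)\le\hat D_p(\theta)+\alpha\le K^*+\eta.
$$
Apply Theorem 4.2(i) with $K=K^*+2\eta$. ∎

*Proof of Theorem 5.2.* We hide one good proposal among many that miss part of the target.

*Step 1: parameters.* Put
$$
k=d-2,\qquad x=n/k,\qquad m=\lceil2^{20}x/\log(ex)\rceil,\qquad\gamma=2/(m+1).
$$
From $\log(ex)\le\min(x,2\sqrt x)$ and $k\ge d/3$ we obtain
$$
m\ge2^{20},\qquad m\log m\ge4x,\qquad\gamma\ge2^{-22}\alpha_0 .
$$
Let $\bar r(y)=r_p(K,y)-y$. The function $f_p^{-1}-1$ is concave, increasing, and zero at zero. Hence $\bar r$ is nondecreasing and $\bar r(y)/y$ is nonincreasing. Also $f_p(2)\le1\le K/\alpha_0$, so $\bar r(\alpha_0)\ge r_p(K,\alpha_0)/2$. Therefore
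$$
\rho:=\tfrac14\min\{1,\bar r(\gamma)\}\ge2^{-25}\min\{1,r_p(K,\alpha_0)\}.
$$

Set $b=1+\rho/\gamma$ and $a=1-\rho/(1-\gamma)\ge1/2$, so that $\gamma b+(1-\gamma)a=1$. Convexity gives $\gamma f_p(b)\le K/4$. Since $f_p''(1-y)\le3f_p''(1+y)$ for $0\le y\le1/2$,
$$
f_p(a)\le3f_p(2-a)\le3\,\frac{1-a}{b-1}f_p(b)=\frac{3\gamma f_p(b)}{1-\gamma}.
$$
It follows that
$$
\gamma f_p(b)+(1-\gamma)f_p(a)\le K. \tag{A.8}
$$

*Step 2: the models.* Let $\Theta=\{1,\dots,m\}^k$. The models are indexed by $\tau\in\Theta$. On pairs $(j,l)$ with $1\le j\le k$ and $1\le l\le m$, define
$$
Q_\tau(j,l)=\frac{1+\mathbf 1\{l=\tau_j\}}{k(m+1)}.
$$
A *label* has law $\lambda_\tau=(1-\kappa)Q_\tau+\kappa\delta_\dagger$, where $\dagger$ is an extra point and $0<\kappa\le1/(3n)$. Set $w_\theta(j,l)=b$ if $l=\theta_j$, and $w_\theta(j,l)=a$ otherwise. Let $h(\theta,\tau)$ be the fraction of coordinates in which $\theta$ and $\tau$ differ. Define $w_\theta(\dagger)$ by
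$$
\kappa w_\theta(\dagger)=\kappa+(1-\kappa)h(\theta,\tau)\gamma(b-a)/2 .
$$
Then $\lambda_\tau w_\theta=1$ for all $\theta$.

These are the weights of an APF step. Take $\Xi$ to be a point, $\Psi=1$, and $L$ Lebesgue measure on $[0,1]$. Partition $[0,1]$ into intervals $J_{\theta,u}$ of length $\lambda_\tau(u)w_\theta(u)$. The noise consists of a label $u$ and an independent uniform variable, which $F_\theta$ maps affinely onto $J_{\theta,u}$. The proposal density on this interval is $1/w_\theta(u)$, as required. By (A.8), $D_p(\tau)\le K$.

To check (A3), consider a shattered set. Its points have distinct labels, so at most one has the label $\dagger$. Among the others, take a point with the smallest level $s$. A subgraph that excludes this point has $ca\le s$. If it contains all the remaining points, their labels must have the form $(j,\theta_j)$. The shattered set therefore has at most $k+2=d$ points.

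*Step 3: distant parameters are bad.* If $h(\theta,\tau)\ge1/2$, the interval $J_{\theta,\dagger}$ has target mass at least $\rho/8$ and proposal mass $\kappa$. For $\kappa$ small enough, Jensen's inequality and the superlinear growth of $f_p$ give
$$
D_p^{\rho/16}(\theta)\ge\kappa f_p\big(\rho/(16\kappa)\big)>K'.
$$

*Step 4: $\tau$ cannot be located.* With probability at least $2/3$, no pilot label is $\dagger$. Given this event, the weight array is a function, not depending on $\tau$, of $n$ independent draws from $Q_\tau$. Let $\bar Q$ be uniform on the pairs. Then
$$
\int(\mathrm dQ_\tau/\mathrm d\bar Q)^2\,\mathrm d\bar Q=\frac{m(m+3)}{(m+1)^2}\le1+\frac1m .
$$
For each $\theta$, the proportion of $\tau$ with $h(\theta,\tau)<1/2$ is at most $2^km^{-k/2}$. Take $\tau$ uniform, change measure to draws from $\bar Q$ independent of $\tau$, and apply the Cauchy–Schwarz inequality. The conditional probability that $h(\hat\theta,\tau)<1/2$ is at most
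$$
\big(e^{n/m}2^km^{-k/2}\big)^{1/2}\le(2m^{-1/4})^{k/2}\le\tfrac14 .
$$
For some $\tau$, therefore, $h(\hat\theta,\tau)\ge1/2$ with probability at least $\frac23\cdot\frac34=\frac12$. Step 3 proves the theorem with $c=2^{-29}$. ∎

### A.4. Proof of Theorem 6.1

Write $r=r_p(K,\alpha)$ and $r'=r_p(K,1/N)$, and let $\Delta$ be the expression in braces in the theorem. Let $\gamma_j$ be the normalisation of $\nu_{j-1}^NL_{j-1}$, with $\gamma_0=\nu_0$. We first show that, conditionally on the past,
$$
\mathbb E|\nu_j^N(g)|\le\Delta\qquad\text{whenever }|g|\le1\text{ and }\gamma_j(g)=0. \tag{A.9}
$$
This is clear for $j=0$. For $j\ge1$, condition also on a pilot sample in $\mathcal A$. Let $\pi$ be the selected instrumental distribution, $W$ the density of the auxiliary target with respect to $\pi$, and $\hat\pi$ the empirical measure of the new draws.

By (A.4), Lemma A.2 and the proof of Theorem 5.1(i), the variable $V=W^{[12r]}$ satisfies $\pi|W-V|\le24r$ and $\pi f_p(V)\le K$. Put $X=V\wedge Nr'$. Lemma A.3 with $a=1/N$ gives
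$$
\pi|W-X|\le24r+r',\qquad\{\pi(X^2)/N\}^{1/2}\le N^{-1/2}+r'.
$$
Hence, for every $|g'|\le1$,
$$
\mathbb E|(\hat\pi-\pi)(Wg')|\le\{\pi(X^2)/N\}^{1/2}+2\pi|W-X|\le N^{-1/2}+3r'+48r .
$$
Apply this with $g'=g$ and $g'=1$ in the identity
$$
\nu_j^N(g)=\hat\pi(Wg)+\nu_j^N(g)\{1-\hat\pi(W)\},
$$
which also holds when all weights vanish. Adding $\delta$ for the complement of $\mathcal A$ proves (A.9).

We conclude by the stability argument of Del Moral and Guionnet (2001). For $j\le k$, let $G_j=L_j\cdots L_{k-1}1$ and $h_j=L_j\cdots L_{k-1}h/G_j$. By (A4), $\sup G_j\le B\inf G_j$. For $j<k$, the Markov kernel $L_j(\xi,\mathrm d\xi')G_{j+1}(\xi')/G_j(\xi)$ maps $h_{j+1}$ to $h_j$, and it dominates $1/B$ times a fixed probability measure. The oscillation of $h_j$ is therefore at most $(1-1/B)^{k-j}$. Telescoping gives
$$
\nu_k^N(h)-\nu_k(h)=\sum_{j=0}^k\frac{\nu_j^N(g_j)}{\nu_j^N(G_j)},\qquad
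g_j=G_j\Big\{h_j-\frac{\gamma_j(G_jh_j)}{\gamma_j(G_j)}\Big\}.
$$
Each $g_j$ is determined by the past and satisfies $\gamma_j(g_j)=0$. By (A.9), the $j$th term has expected absolute value at most $B(1-1/B)^{k-j}\Delta$. These bounds sum to at most $B^2\Delta$. ∎
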